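\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\val}{val}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Policy Optimization for Robust Markov Decision Processes\\ with Optimal Dependence on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double-loop methods for robust Markov decision processes (RMDPs) alternate between choosing a policy and evaluating it under a worst-case transition kernel. The known polynomial bounds on the number of evaluations grow at least linearly with the horizon $H=1/(1-\gamma)$. We prove that the optimal dependence is $\log\log H$. For every $s$-rectangular RMDP with $S$ states, $A$ actions and an arbitrary, unknown compact ambiguity set, $O(S^2A^2(\log(S/\epsilon)+\log\log(AH)))$ evaluations yield a policy whose cost is at most $(1+\epsilon)$ times the optimum plus $\epsilon$. The bound has no distribution mismatch coefficient, and the horizon does not amplify inner errors. Conversely, every randomized method needs $\Omega(SA\log\log H)$ evaluations for large $H$, even when $\epsilon=1$. The outer step behind the upper bound takes exponential time. Given access to Bellman updates instead, we compute a policy of the same quality in time polynomial in $S$, $A$, $\log(1/\epsilon)$ and $\log\log H$. As a consequence, near-optimal strategies for the reaching player of a concurrent reachability game can be computed in polynomial time.
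\end{abstract}

\section{Introduction}\label{sec:intro}

A robust Markov decision process (RMDP) protects a policy against model error by charging it the cost of the worst transition kernel in an ambiguity set \citep{iyengar,nilim,wiesemann}. Policy-based algorithms for RMDPs usually have two loops. The inner loop finds a worst-case kernel for the current policy, and the outer loop uses the resulting action values to choose the next policy. Robust policy iteration has this form, as does the double-loop mirror descent method of \citet{wang}, which is our starting point. The design is attractive because the outer loop needs no description of the ambiguity set. Each inner solve is expensive, so the basic question is how many of them are required.

The available answers deteriorate with the horizon $H=1/(1-\gamma)$. They rest on contraction or gradient dominance, and even a linear rate spends on the order of $H$ iterations to halve the error bound. One cannot avoid this by first learning the model, because a general ambiguity set is not determined by finitely many parameters. This paper determines the dependence on the horizon that the problem itself imposes.

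Our first contribution is an outer loop, the \emph{Double-Loop Centerpoint Method} (DCM), that uses the same information as robust policy mirror descent. After
\[
O\big(S^2A^2(\log(S/\epsilon)+\log\log(AH))\big)
\]
inner solves it returns a policy of robust cost at most $(1+\epsilon)\Phi^\star+\epsilon$, where $\Phi^\star$ is the optimal cost (Theorem~\ref{thm:upper}). The ambiguity set may be any compact $s$-rectangular set. For a purely additive error $\epsilon$, the bound becomes $O(S^2A^2\log(SAH/\epsilon))$.

Our second contribution is a lower bound of $\Omega(SA\log\log H)$ inner solves (Theorem~\ref{thm:lower}). It holds for randomized methods, for $\epsilon=1$, and even when the inner loop is exact and reveals the whole kernel. For fixed $S\ge3$, $A\ge2$ and $\epsilon$, the number of inner solves needed is therefore $\Theta(\log\log H)$.

These two results count inner solves, and an outer step of DCM takes exponential time. Our third contribution addresses running time, using one-step Bellman updates in place of inner solves. We compute a policy with the same guarantee in a number of operations polynomial in $S$, $A$, $\log(1/\epsilon)$ and $\log\log H$ (Theorem~\ref{thm:time}). This builds on the value approximation algorithm of \citet{asadi} for concurrent games. It also supplies the strategies that their result leaves open, for discounted games and for the reaching player of reachability games (Corollary~\ref{cor:games}).

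Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Sections~\ref{sec:dcm}, \ref{sec:lower} and~\ref{sec:time} prove the three results in order. One numerical lemma is deferred to the appendix.

Vectors and matrices are bold. Inequalities and absolute values apply to them entrywise. We write $\bm e$ for the all-ones vector, $\bm e_i$ for a unit vector and $\Delta^n$ for the probability simplex in $\mathbb R^n$. Logarithms inside asymptotic bounds are understood to be at least one.

\section{Related Work}\label{sec:related}

Policy gradient and mirror descent methods for RMDPs are studied by \citet{li} and \citet{wang}, among others, and partial policy iteration by \citet{ho}. \citet{kitamura} show that approximate policy optimization is NP-hard for finite non-rectangular ambiguity sets, although the inner problem is then easy. We therefore assume rectangularity, and we use no earlier convergence theorem for double-loop methods. For $(s,a)$-rectangular sets, robust policy iteration terminates after $O(SAH\log H)$ evaluations \citep[see][]{zhong}. All bounds for double-loop methods that we know of and that are polynomial in $S$ and $A$ are at least linear in $H$.

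Value-based methods have recently advanced further. \citet{chen} approximate the fixed point of an $\ell_\infty$-contraction with a number of queries logarithmic in the horizon, and \citet{openai} does so in polynomial time. \citet{suilen} use the latter result to classify the complexity of polyhedral RMDPs. \citet{asadi} approximate the values of concurrent games in time polynomial in $\log\log H$. These algorithms apply the Bellman operator at value vectors of their own choosing. A double-loop method cannot do that: it chooses a policy, and the inner loop determines which value vector it sees.

We borrow several ideas. Querying a point that balances a finite set of candidates comes from \citet{chen}, and cutting at a centerpoint is classical in convex optimization \citep[see][]{basu}. Lemma~\ref{lem:round} adapts Lemma~4.1 of \citet{asadi} to relative error. They trace its strict bounds to \citet{everett} and its gap rounding to work of Asadi and Chatterjee. Floating-point strategies appear in \citet{frederiksen}. Our lower bound follows the usual pattern of an oracle that discloses a hidden string gradually \citep{nemirovski}. The new step in DCM is to cut in value space and policy space jointly, so that one policy makes progress whichever value vector the inner loop returns.

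\section{The Model}\label{sec:model}

\subsection{Robust Markov Decision Processes}

An RMDP has states $\cS=\{1,\dots,S\}$, actions $\{1,\dots,A\}$, costs $c_{sas'}\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\bm\rho\in\Delta^S$. Its ambiguity set is \emph{$s$-rectangular}: $\cP=\prod_s\cP_s$, where each $\cP_s\subseteq(\Delta^S)^A$ is nonempty and compact. We do not assume convexity. The set is \emph{$(s,a)$-rectangular} if each $\cP_s$ is itself a product over actions.

For a stationary policy $\bm\pi\in(\Delta^A)^S$ and $\bm p\in\cP$, let $\bm v^{\bm\pi,\bm p}$ and $\bm q^{\bm\pi,\bm p}$ be the discounted value and action value functions. Put
\[
J(\bm\pi,\bm p)=\bm\rho^\top\bm v^{\bm\pi,\bm p},\qquad
\Phi(\bm\pi)=\max_{\bm p\in\cP}J(\bm\pi,\bm p),\qquad
\Phi^\star=\min_{\bm\pi}\Phi(\bm\pi).
\]
For $\bm x\in\mathbb R^S$, the \emph{residual} $\bm g^{s,\bm p}(\bm x)\in\mathbb R^A$ has entries
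\begin{equation}\label{eq:residual}
g_a^{s,\bm p}(\bm x)=\bar c_{sa}+\gamma\sum_{s'}p_{sas'}(x_{s'}-x_s)+(1-\gamma)(0-x_s),
\end{equation}
where $\bar c_{sa}=\sum_{s'}p_{sas'}c_{sas'}$. At $\bm x=\bm v^{\bm\pi,\bm p}$ this is the advantage $q^{\bm\pi,\bm p}_{sa}-v^{\bm\pi,\bm p}_s$. Our upper bounds use only $\bar c_{sa}\in[0,1]$, so they also hold when nature chooses the costs at $s$ together with $\bm p_s$.

A \emph{menu} is a family $\cX=(\cX_s)_s$ of nonempty compact subsets of $\Delta^A$. By the usual contraction argument \citep{wiesemann}, the equations
\begin{equation}\label{eq:bellman}
\min_{\bm\xi\in\cX_s}\ \max_{\bm p\in\cP}\ \bm\xi^\top\bm g^{s,\bm p}(\bm v)=0\qquad(s\in\cS)
\end{equation}
have a unique solution $\bm v^{\cX}\in[0,H]^S$, which can only increase when the menu shrinks. The menu $\cX_s=\{\bm\pi_s\}$ gives the robust value $\bm v^{\bm\pi}$, and $\Phi(\bm\pi)=\bm\rho^\top\bm v^{\bm\pi}$. The full menu $\cX_s=\Delta^A$ gives the optimal value $\bm v^\star$, and $\Phi^\star=\bm\rho^\top\bm v^\star$.

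We repeatedly use the following comparison principle.

\begin{lemma}\label{lem:compare}
If $x_s-y_s=\max_k(x_k-y_k)\ge0$, then $\bm g^{s,\bm p}(\bm x)\le\bm g^{s,\bm p}(\bm y)$ for every $\bm p\in\cP$.
\end{lemma}
\begin{proof}
Each entry of $\bm g^{s,\bm p}(\bm x)-\bm g^{s,\bm p}(\bm y)$ is at most $(\gamma-1)(x_s-y_s)$.
\end{proof}

\subsection{Double-Loop Methods}

As in \citet{wang}, an \emph{inner solve} with tolerance $\epsilon_0\ge0$ takes a policy $\bm\pi$ and selects some $\bm p\in\cP$ with $J(\bm\pi,\bm p)\ge\Phi(\bm\pi)-\epsilon_0$. It returns $\bm q^{\bm\pi,\bm p}$. A \emph{double-loop method} knows $S$, $A$, $\gamma$ and $\bm\rho$, and learns about $\cP$ only through inner solves.

For $\epsilon\in(0,1]$ we seek a policy with $\Phi(\bm\pi)\le(1+\epsilon)\Phi^\star+\epsilon$. Since $\Phi^\star\le H$, such a policy is $2\epsilon$-optimal for the normalized cost $(1-\gamma)\Phi$. Replacing $\epsilon$ by $\epsilon/(2H)$ gives additive error $\epsilon$ in $\Phi$ itself.

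\section{Double-Loop Centerpoint Method}\label{sec:dcm}

DCM maintains a finite set of candidates, each consisting of a value vector and a policy. Section~\ref{sec:cert} shows that a small set contains a candidate whose value vector certifies that its policy is nearly optimal. Section~\ref{sec:global} shows that each inner solve removes a fixed fraction of the candidates.

\subsection{Short Certificates}\label{sec:cert}

Let $\delta$ be the largest power of two not exceeding $\epsilon/(4S)$, and let $\eta$ be the largest power of two not exceeding $\delta/(8SAH^2)$. Put $\kappa=\delta/(2H)$ and $E=\lceil\log_2(H/\eta)\rceil$. Define the floating-point grid
\[
\cF=\{\eta\,n\,2^e:\ n\in\{0,\dots,4/\delta\},\ e\in\{0,\dots,E\}\}.
\]
The horizon affects the size of $\cF$ only through the range of the exponent:
\begin{equation}\label{eq:L}
L:=\ln|\cF|=O\big(\log(S/\epsilon)+\log\log(AH)\big).
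\end{equation}
For $t\in[0,2H]$, let $[t]$ be the least element of $\cF$ that is at least $t$. Then
\begin{equation}\label{eq:float}
t\le[t]\le(1+\delta/2)t+\eta .
\end{equation}
Indeed, take the least $e\ge0$ with $t\le(4/\delta)\eta2^e$ and round $t$ up to a multiple of $\eta2^e$. The error is at most $\eta$ if $e=0$, and at most $\delta t/2$ otherwise.

Let $\cY$ be the set of vectors in $\mathbb R^S$ whose entries, in some order, are the partial sums of a sequence of $S$ elements of $\cF$. Since $|\cF|\ge S$, we have $|\cY|\le S!\,|\cF|^S\le|\cF|^{2S}$.

\begin{lemma}\label{lem:round}
For every $\bm v\in[0,H]^S$ there are $\bm u\in\cY+\delta\bm e$ and $\bm\ell\in\cY-\delta\bm e$ with
\[
\bm u\le(1+\epsilon)\bm v+\epsilon\bm e,\qquad\bm\ell\ge(1-\epsilon)\bm v-\epsilon\bm e,
\]
and numbers $\beta_s\in[1,2]$ and $\beta'_s\in[0,1]$, such that for all $s$ and $\bm p$,
\begin{align}
\bm g^{s,\bm p}(\bm u)&\le\beta_s\bm g^{s,\bm p}(\bm v)-\delta|\bm g^{s,\bm p}(\bm v)|-\kappa\bm e,\label{eq:up}\\
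\bm g^{s,\bm p}(\bm\ell)&\ge\beta'_s\bm g^{s,\bm p}(\bm v)+\kappa\bm e.\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Let $0=z_0<\dots<z_m$ be the distinct elements of $\{0,v_1,\dots,v_S\}$. Write $d_i=z_i-z_{i-1}$ and $v_s=z_{i(s)}$. Note that $m\le S$ and $S\eta\le\kappa$.

For $\bm u$ we stretch the gaps by decreasing factors. Put $\mu_i=1+\delta+3\delta(m-i)$, so that $1+\delta\le\mu_i\le1+\epsilon$. For $i\ge1$, put $r_i=[(\mu_i+\delta)d_i]$. By \eqref{eq:float},
\[
(\mu_i+\delta)d_i\le r_i\le(\mu_{i-1}-\delta)d_i+\eta .
\]
Let $Y_i=r_1+\dots+r_i$, with $Y_0=0$. Summing the upper bounds when $k>i$ and the lower bounds when $k<i$ gives
\begin{equation}\label{eq:concave}
Y_k-Y_i\le\mu_i(z_k-z_i)-\delta|z_k-z_i|+S\eta\qquad(0\le i,k\le m).
\end{equation}
Set $u_s=\delta+Y_{i(s)}$ and $\beta_s=\mu_{i(s)}$. Then $\bm u\in\cY+\delta\bm e$, because $0\in\cF$, and $u_s\le(1+\epsilon)v_s+\delta+S\eta\le(1+\epsilon)v_s+\epsilon$. Now apply \eqref{eq:concave} to each difference in \eqref{eq:residual}, with $k=0$ for the last one, and use $\bar c_{sa}\le(\beta_s-\delta)\bar c_{sa}$. This yields
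\[
g_a^{s,\bm p}(\bm u)\le\beta_sg_a^{s,\bm p}(\bm v)
-\delta\Big(\bar c_{sa}+\gamma\sum_{s'}p_{sas'}|v_{s'}-v_s|+(1-\gamma)v_s\Big)+S\eta-\frac{\delta}{H}.
\]
The expression in parentheses is at least $|g_a^{s,\bm p}(\bm v)|$, and $S\eta-\delta/H\le-\kappa$. This proves \eqref{eq:up}.

For $\bm\ell$ we use the increasing factors $\mu'_i=1-\delta(m-i)\in[1-\epsilon,1]$ and put $r'_i=[\mu'_{i-1}d_i]$. Then $\mu'_{i-1}d_i\le r'_i\le\mu'_id_i+\eta$, so the partial sums satisfy $Y'_k-Y'_i\ge\mu'_i(z_k-z_i)-S\eta$ for all $i,k$. Set $\ell_s=Y'_{i(s)}-\delta\ge(1-\epsilon)v_s-\epsilon$ and $\beta'_s=\mu'_{i(s)}$. Substituting into \eqref{eq:residual} and using $\bar c_{sa}\ge\beta'_s\bar c_{sa}$ proves \eqref{eq:low}.
\end{proof}

The slack in \eqref{eq:up} is proportional to the residual itself. This lets us round the optimal policy to a relative precision that does not depend on the horizon. Let $\widehat\Pi$ be the set of policies that at every state are proportional to a nonzero vector in $\cF^A$, and let
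\[
\cC_0=(\cY+\delta\bm e)\times\widehat\Pi,\qquad\text{so that}\qquad\ln|\cC_0|\le S(A+2)L.
\]

\begin{lemma}\label{lem:cert}
Some $(\bm u,\hat{\bm\pi})\in\cC_0$ satisfies $\bm u\le(1+\epsilon)\bm v^\star+\epsilon\bm e$ and $\hat{\bm\pi}_s^\top\bm g^{s,\bm p}(\bm u)<0$ for all $s\in\cS$ and $\bm p\in\cP$.
\end{lemma}
\begin{proof}
Take $\bm u$ from Lemma~\ref{lem:round} for $\bm v=\bm v^\star$. Fix $s$, let $\bm\xi$ attain the minimum in \eqref{eq:bellman} for the full menu, and put $y_a=[\xi_a]$. Then $\bm e^\top\bm y\ge1$ and $0\le y_a-\xi_a\le\delta y_a/2+\eta$.

For any $\bm p$, the vector $\bm g=\bm g^{s,\bm p}(\bm v^\star)$ satisfies $\bm\xi^\top\bm g\le0$ and $|\bm g|\le H\bm e$. Hence $\bm y^\top\bm g\le(\delta/2)\bm y^\top|\bm g|+A\eta H$. By \eqref{eq:up} and $\beta_s\le2$,
\[
\bm y^\top\bm g^{s,\bm p}(\bm u)\le\beta_s\bm y^\top\bm g-\delta\bm y^\top|\bm g|-\kappa\le2A\eta H-\kappa<0 .
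\]
Take $\hat{\bm\pi}_s=\bm y/\bm e^\top\bm y$.
\end{proof}

\subsection{Global Optimality}\label{sec:global}

For a set $\cC$ of candidates and $\bm x\in\mathbb R^S$, the \emph{sector} of a state $s$ is
\[
\cC(\bm x,s)=\Big\{(\bm u,\hat{\bm\pi})\in\cC:\ s\in\argmax_k(x_k-u_k)\Big\}.
\]

\begin{lemma}\label{lem:balance}
For every finite nonempty $\cC$ there is $\bm x$ with $|\cC(\bm x,s)|\ge|\cC|/S$ for all $s$.
\end{lemma}
\begin{proof}
Consider
\[
f(\bm x)=\frac1{|\cC|}\sum_{(\bm u,\hat{\bm\pi})\in\cC}\max_k(x_k-u_k)-\frac1S\sum_kx_k .
\]
This function is continuous, invariant under adding multiples of $\bm e$, and coercive on $\{\bm x:\bm e^\top\bm x=0\}$. It therefore has a minimizer $\bm x$. The right derivative at $\bm x$ in direction $\bm e_s$ equals $|\cC(\bm x,s)|/|\cC|-1/S$ and must be nonnegative.
\end{proof}

We also use the centerpoint theorem \citep{rado} in dimension $A-1$. It states that every finite nonempty multiset in $\Delta^A$ has a \emph{centerpoint} $\bm\xi\in\Delta^A$: for every $\bm q\in\mathbb R^A$, at least a fraction $1/A$ of its members $\bm y$ satisfy $\bm y^\top\bm q\ge\bm\xi^\top\bm q$.

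Algorithm~\ref{alg:dcm} combines these two facts. The decision at each state is made only by the candidates in that state's sector.

\begin{algorithm}[ht]
\caption{Double-Loop Centerpoint Method (DCM)}\label{alg:dcm}
\begin{algorithmic}
\STATE \textbf{Input:} accuracy $\epsilon$. Set $\cC\gets\cC_0$.
\WHILE{$\cC\ne\emptyset$}
\STATE Choose $\bm x$ as in Lemma~\ref{lem:balance}.
\STATE For each $s$, let $\bm\pi_s$ be a centerpoint of the multiset $\{\hat{\bm\pi}_s:(\bm u,\hat{\bm\pi})\in\cC(\bm x,s)\}$.
\STATE Run an inner solve at $\bm\pi$ to obtain $\bm q$, and set $v_s\gets\bm\pi_s^\top\bm q_s$ for each $s$.
\STATE Choose $j\in\argmax_s(v_s-x_s)$.
\STATE Delete from $\cC$ every $(\bm u,\hat{\bm\pi})\in\cC(\bm x,j)$ with $\hat{\bm\pi}_j^\top\bm q_j\ge v_j$.
\ENDWHILE
\STATE \textbf{Output:} the policy of an iteration with the smallest $\bm\rho^\top\bm v$.
\end{algorithmic}
\end{algorithm}

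\begin{theorem}\label{thm:upper}
For every $s$-rectangular RMDP, DCM makes at most $1+S^2A(A+2)L$ inner solves, with $L$ as in \eqref{eq:L}. If these have tolerance $\epsilon_0$, its output satisfies
\[
\Phi(\bm\pi)\le(1+\epsilon)\Phi^\star+\epsilon+\epsilon_0 .
\]
\end{theorem}
\begin{proof}
The sector of $j$ contains at least a fraction $1/S$ of the candidates. Since $\bm\pi_j$ is a centerpoint and $v_j=\bm\pi_j^\top\bm q_j$, at least a fraction $1/A$ of that sector is deleted. The loop therefore ends within $1+SA\ln|\cC_0|$ iterations.

Consider the iteration that deletes the candidate $(\bm u,\hat{\bm\pi})$ of Lemma~\ref{lem:cert}. Let $\bm p$ be the kernel selected in that iteration, so that $\bm v=\bm v^{\bm\pi,\bm p}$. The state $j$ maximizes both $\bm v-\bm x$ and $\bm x-\bm u$, so it maximizes their sum $\bm v-\bm u$. If $v_j\ge u_j$, Lemmas~\ref{lem:compare} and~\ref{lem:cert} would give
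\[
\hat{\bm\pi}_j^\top\bm q_j-v_j=\hat{\bm\pi}_j^\top\bm g^{j,\bm p}(\bm v)\le\hat{\bm\pi}_j^\top\bm g^{j,\bm p}(\bm u)<0,
\]
and the candidate would not have been deleted. Hence $\bm v<\bm u$, and $\bm\rho^\top\bm v\le(1+\epsilon)\Phi^\star+\epsilon$. The output has an observed cost no larger than this, and its robust cost exceeds its observed cost by at most $\epsilon_0$.
\end{proof}

The deletion argument is valid for every kernel in $\cP$, whether or not it is a worst case. For this reason the inner tolerance enters only once and need not decrease over the iterations. The initial distribution is used only to select the output, so no mismatch coefficient appears.

\begin{corollary}
For $(s,a)$-rectangular RMDPs, the guarantee of Theorem~\ref{thm:upper} can be attained with at most $1+S^2A(2L+\ln A)$ inner solves, all at deterministic policies, of which only the value vectors are used.
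\end{corollary}
\begin{proof}
The minimum in \eqref{eq:bellman} is now attained by a single action, so Lemma~\ref{lem:cert} holds with $\widehat\Pi$ restricted to the $A^S$ deterministic policies. Let $\bm\pi_s$ be a most frequent action in the sector of $s$, and delete the candidates in $\cC(\bm x,j)$ with $\hat{\bm\pi}_j=\bm\pi_j$. The proof of Theorem~\ref{thm:upper} then applies unchanged.
\end{proof}

\section{A Matching Lower Bound in the Horizon}\label{sec:lower}

We now show that the term $\log\log H$ cannot be removed. In the instances below, every good policy must match hidden ratios between its action probabilities. Nature discloses the binary exponents of these ratios at an average rate of at most two bits per inner solve.

\begin{theorem}\label{thm:lower}
Let $S\ge3$, $A\ge2$ and $d\ge1$ be integers, and let $H\ge(6SAd)^{2^{d+3}}$. There is a family of $s$-rectangular RMDPs with polytopic ambiguity sets, sharing the same costs and initial distribution, and there are exact inner solves for them, with the following property. Any randomized double-loop method that makes at most $T$ inner solves and, on every instance, returns $\bm\pi$ with $\Phi(\bm\pi)\le2\Phi^\star+1$ with probability at least $1/2$, must have
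\[
T\ge\tfrac14(S-2)\lfloor A/2\rfloor\,d-1 .
\]
This remains true if each inner solve also returns its kernel.
\end{theorem}

Once $\log H\ge C\log^2(SA)$ for an absolute constant $C$, we may take $d=\lfloor\frac12\log_2\log_2H\rfloor$. The bound is then $\Omega(SA\log\log H)$.

\begin{proof}
\emph{The instances.} There are two absorbing states, \textsf{good} and \textsf{bad}, and $n=S-2$ further states $1,\dots,n$. The process starts at $n$. Each step in \textsf{bad} costs $1$, and all other costs are $0$. At each of the $n$ states, form $\lfloor A/2\rfloor$ disjoint pairs of actions. List all pairs in increasing order of their state. Put
\[
D=n\lfloor A/2\rfloor d,\qquad K=6(D+1),\qquad\zeta=K^{-2^{d+2}-1}/A,\qquad\theta_j=1-3j/K .
\]
Then $\theta_{D+1}=1/2$. Since $K\le6SAd$, the assumption on $H$ gives
\begin{equation}\label{eq:Hlarge}
\frac{1-\gamma}{\gamma}=\frac1{H-1}\le\frac\zeta K,\qquad\gamma^n\ge1-\frac nH\ge1-\frac1K .
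\end{equation}

An instance is specified by $\bm b\in\{\pm1\}^D$, divided into consecutive blocks of length $d$, one for each pair. Consider a pair $(a^+,a^-)$ at state $s$, with block $b_{o+1},\dots,b_{o+d}$. For $j=o+l$ with $1\le l\le d$, define
\[
z=\sum_{i=1}^db_{o+i}2^{d-i},\qquad t_j=\sum_{i=1}^{l-1}b_{o+i}2^{d-i},\qquad w_j^{\pm}=K^{-2^d-1\mp t_j}.
\]
Then $|z|<2^d$, $b_j(z-t_j)\ge1$ and $K^{-2^{d+1}}\le w_j^\pm\le K^{-2}$.

\emph{Test $j$} is the following choice of $\bm p_s$. It uses a lottery that moves to \textsf{bad} with probability $\theta_j$ and to \textsf{good} otherwise.
\begin{itemize}
\item Every action triggers the lottery with probability $\zeta$.
\item Action $a^{-b_j}$ triggers it with additional probability $Kw_j^{-b_j}$.
\item Action $a^{b_j}$ moves directly to \textsf{good} with probability $w_j^{b_j}$.
\item With the remaining probability, the process stays at $s$.
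\end{itemize}
Each state $s\in\{2,\dots,n\}$ also has a \emph{relay}, under which every action moves to $s-1$. The set $\cP_s$ is the convex hull of these choices at $s$. Under a policy $\bm\pi$ and test $j$, the probabilities of the lottery and of the direct move are, respectively,
\[
B_j=\zeta+K\pi_s(a^{-b_j})w_j^{-b_j},\qquad G_j=\pi_s(a^{b_j})w_j^{b_j}.
\]

\emph{A good policy exists.} Give the actions $a^\pm$ of each pair the weights $K^{\pm z}$, give an unpaired action weight $0$, and normalize at each state. Each paired action then has probability at least $K^{-2^{d+1}}/A$, so $G_j\ge K\zeta$. Moreover,
\[
B_j-\zeta=K^{1-2b_j(z-t_j)}G_j\le G_j/K .
\]
Thus $B_j\le2G_j/K$. The vector with entries $0$ at \textsf{good}, $H$ at \textsf{bad} and $2H/K$ elsewhere therefore has nonpositive expected residual under every test and relay, and so it bounds the robust value of this policy. Hence $\Phi^\star\le2H/K\le H/6$, and $2\Phi^\star+1<H/2$.

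\emph{An inner solve discloses only a prefix of $\bm b$.} Say that $\bm\pi$ \emph{predicts} $+1$ for bit $j$ if $\pi_s(a^+)w_j^+\ge\pi_s(a^-)w_j^-$, and predicts $-1$ otherwise. The prediction depends only on $\bm\pi$ and $b_1,\dots,b_{j-1}$. Let $j(\bm\pi)$ be the first bit that is predicted incorrectly, or $D$ if there is none.

Suppose that bit $j=j(\bm\pi)$ is predicted incorrectly, and let $s$ be its state. Then $B_j\ge KG_j$ and $B_j\ge\zeta$. By \eqref{eq:Hlarge}, using test $j$ at $s$ gives that state the value
\[
\frac{\gamma B_j\theta_jH}{1-\gamma+\gamma(B_j+G_j)}\ge(1-2/K)\theta_jH .
\]
Let $\bm v'$ be the robust value of $\bm\pi$ in the truncated instance that has only the relays and tests $1,\dots,j$. Using the relays and \eqref{eq:Hlarge} again,
\[
v'_k\ge(1-3/K)\theta_jH\ge\theta_{j+1}H\qquad(s\le k\le n).
\]
An omitted test $i>j$ belongs to some state $k\ge s$. Its lottery has value $\theta_iH\le v'_k$, so its residual at $\bm v'$ is nonpositive. Thus $\bm v'$ also solves the equations for $\bm v^{\bm\pi}$ in the full instance. In particular $\Phi(\bm\pi)\ge H/2$, so a policy with an incorrect prediction is not an acceptable output.

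Let the inner solve return a worst-case kernel of the instance truncated at $j(\bm\pi)$, chosen by a fixed rule. This answer is exact, and it depends only on $\bm\pi$ and $b_1,\dots,b_{j(\bm\pi)}$.

\emph{Counting disclosed bits.} Fix the random choices of the method and draw $\bm b$ uniformly. We may assume that the method makes exactly $T$ inner solves, and we treat its output as policy number $T+1$. Let $N_t$ be the largest $j(\bm\pi)$ among the first $t$ policies, with $N_0=0$. By induction, $N_t$ is a stopping time for the bits, and policy $t+1$ is determined by $b_1,\dots,b_{N_t}$. That policy predicts each later bit incorrectly with conditional probability $1/2$. Hence $\mathbb E[N_{t+1}-N_t]\le2$.

Success requires $N_{T+1}=D$. By Markov's inequality, this has probability at most $2(T+1)/D$. Averaging over the random choices of the method gives $2(T+1)/D\ge1/2$.
\end{proof}

\section{Computing Policies in Polynomial Time}\label{sec:time}

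DCM stores exponentially many candidates. We now obtain an efficient algorithm when the ambiguity set can be accessed at value vectors of our choice.

A \emph{local step} takes a state $s$, a vector $\bm x$ and a set $\cX_s$ that is either $\Delta^A$ or a singleton. It returns some $\bm\xi\in\cX_s$ with $\max_{\bm p}\bm\xi^\top\bm g^{s,\bm p}(\bm x)\le0$, or it fails. It may fail only if no $\bm\xi\in\cX_s$ satisfies
\begin{equation}\label{eq:local}
\max_{\bm p\in\cP}\ \bm\xi^\top\Big(\bm g^{s,\bm p}(\bm x)+\tfrac\delta4|\bm g^{s,\bm p}(\bm x)|\Big)\le-\kappa/2 .
\end{equation}
A robust Bellman update at $s$, together with its minimizer, implements a local step. For a finite set $\cX_s$ we try its members one at a time. We take local steps to be deterministic.

\subsection{From Values to Policies}

Call an integer \emph{$(I,K)$-sparse} if it is a sum of at most $K$ terms $\pm2^i$ with $0\le i\le I$. It is stored as a list of signs and binary exponents. We use the following extension of the search procedure of \citet{openai}.

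\begin{theorem}[{\citealp[Theorem~2.5]{asadi}}]\label{thm:search}
Let $\bm\lambda:\mathbb Z^S\to\{\pm1\}^S$. Call $(h,\bm b)\in\{\pm1\}\times\mathbb Z^S$ consistent with $\bm\lambda$ if, for all $\bm z$ and $s$,
\[
h(b_s-z_s)=\max_kh(b_k-z_k)\ge0\quad\Longrightarrow\quad\lambda_s(\bm z)=h .
\]
There is a deterministic algorithm that, given $S,I,K$ and query access to $\bm\lambda$, returns $\bar{\bm z}$ with $h(\bm b-\bar{\bm z})\le\bm0$ for every consistent $(h,\bm b)$ whose entries $b_s$ are $(I,K)$-sparse. Its queries and output are lists of signed powers of two. Their lengths, the number of queries and the running time are polynomial in $S$, $K$ and $\log(I+2)$.
\end{theorem}

For a full or finite menu $\cX$, the procedure $\textsc{Search}(\cX)$ runs this algorithm with $I=E+\log_2(4/\delta)$ and $K=1+S\log_2(4/\delta)$. It also builds a finite submenu $\cX'$, starting from one arbitrary element of each $\cX_s$. At a query $\bm z$, it performs the local step for $\cX_s$ at $\bm x=\eta\bm z$ for each $s$. If the step returns $\bm\xi$, it adds $\bm\xi$ to $\cX'_s$ and answers $\lambda_s(\bm z)=-1$. Otherwise it answers $+1$. It returns $\bar{\bm x}=\eta\bar{\bm z}$ and $\cX'$.

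The next lemma shows that the mixed actions collected along the way contain a nearly optimal policy.

\begin{lemma}\label{lem:menu}
The output of $\textsc{Search}(\cX)$ satisfies
\[
(1-\epsilon)(\bm e+\bm v^{\cX})\le(1-\epsilon)(\bm e+\bm v^{\cX'})\le\bm e+\bar{\bm x}\le(1+\epsilon)(\bm e+\bm v^{\cX}).
\]
\end{lemma}
\begin{proof}
The first inequality holds because $\cX'$ is a submenu. Use Lemma~\ref{lem:round} to obtain $\bm u$ from $\bm v^{\cX}$ and $\bm\ell$ from $\bm v^{\cX'}$. The entries of $\bm u/\eta$ and $\bm\ell/\eta$ are $(I,K)$-sparse integers.

Suppose that $x_s-u_s=\max_k(x_k-u_k)\ge0$, and write $\bm g=\bm g^{s,\bm p}(\bm v^{\cX})$. By Lemma~\ref{lem:compare} and \eqref{eq:up}, we have $\bm g^{s,\bm p}(\bm x)\le\bm w:=\beta_s\bm g-\delta|\bm g|-\kappa\bm e$. The map $t\mapsto t+\delta|t|/4$ is increasing, and $|\bm w|\le3|\bm g|+\kappa\bm e$. Therefore
\[
\bm g^{s,\bm p}(\bm x)+\tfrac\delta4|\bm g^{s,\bm p}(\bm x)|\le\beta_s\bm g-\tfrac\kappa2\bm e .
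\]
The minimizer in \eqref{eq:bellman} thus satisfies \eqref{eq:local}, and the local step succeeds. Hence $(-1,\bm u/\eta)$ is consistent with $\bm\lambda$, and $\bar{\bm x}\le\bm u$. This proves the last inequality.

Next, redefine $\bm\lambda$ to be $\bm e$ at every point that was not queried. This changes neither the run nor its output. Suppose that a queried $\bm x$ has $\ell_s-x_s=\max_k(\ell_k-x_k)\ge0$. By Lemma~\ref{lem:compare}, \eqref{eq:low} and \eqref{eq:bellman}, every $\bm\xi\in\cX'_s$ satisfies $\max_{\bm p}\bm\xi^\top\bm g^{s,\bm p}(\bm x)\ge\kappa>0$. The local step must have failed, because its result would belong to $\cX'_s$. Hence $(+1,\bm\ell/\eta)$ is consistent with the redefined $\bm\lambda$, and $\bar{\bm x}\ge\bm\ell$. This proves the middle inequality.
\end{proof}

\begin{theorem}\label{thm:time}
For every $s$-rectangular RMDP, a deterministic algorithm computes a stationary policy with $\bm v^{\bm\pi}\le(1+\epsilon)\bm v^\star+\epsilon\bm e$. The number of local steps, arithmetic operations and comparisons is polynomial in $S$, $A$, $\log(1/\epsilon)$ and $\log\log H$.
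\end{theorem}
\begin{proof}
Run every search with accuracy $\epsilon'=\epsilon/(18S)$, and put $r=(1+\epsilon')/(1-\epsilon')$. By Lemma~\ref{lem:menu}, a search on the full menu gives a menu $\cX$ of polynomial size with $\bm e+\bm v^{\cX}\le r(\bm e+\bm v^\star)$.

We reduce $\cX_s$ to a singleton for $s=1,\dots,S$ in turn. Let $\bar{\bm x}$ be the estimate returned by $\textsc{Search}(\cX)$ for the current menu. For each $\bm\xi\in\cX_s$, let $\cX^{\bm\xi}$ be the menu with $\cX_s$ replaced by $\{\bm\xi\}$, and let $\bar{\bm x}^{\bm\xi}$ be its estimate. Choose $\bm\xi$ with
\[
\bm e+\bar{\bm x}^{\bm\xi}\le r(\bm e+\bar{\bm x}),
\]
and continue with $\cX^{\bm\xi}$. Such a choice exists, because a minimizer in \eqref{eq:bellman} leaves the value unchanged and so passes the test. By Lemma~\ref{lem:menu}, any choice that passes increases $\bm e+\bm v^{\cX}$ by a factor of at most $r^2$. The final menu is a policy $\bm\pi$ with $\bm e+\bm v^{\bm\pi}\le r^{2S+1}(\bm e+\bm v^\star)$, and $r^{2S+1}\le\exp(9S\epsilon')\le1+\epsilon$.

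There are polynomially many searches. In each of them $K=O(S\log(S/\epsilon))$ and $\log I=O(\log\log(SAH/\epsilon))$. Repeated squaring evaluates each power of two in $O(\log(I+K))$ operations. Repeated squaring and binary search also find $\eta$ and $E$ within the stated bound.
\end{proof}

\subsection{Polyhedral Ambiguity Sets and Stochastic Games}

\begin{corollary}
Suppose that the sets $\cP_s$ are polytopes described by linear inequalities, possibly with auxiliary variables, and that the input consists of $N$ real numbers. Then the policy of Theorem~\ref{thm:time} can be computed with a number of arithmetic operations and comparisons polynomial in $N$, $\log(1/\epsilon)$ and $\log\log H$.
\end{corollary}
\begin{proof}
Dualizing the maximum over $\cP_s$ turns a local step into a linear feasibility problem of size polynomial in $N$. \citet{openai} solves linear programs with real coefficients in a number of operations polynomial in their dimensions.
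\end{proof}

A finite zero-sum concurrent stochastic game is an $s$-rectangular RMDP for either player, with the opponent in the role of nature. For such games the guarantee also holds in the Turing model, even when the horizon is doubly exponential in the input length.

\begin{corollary}\label{cor:games}
Given a concurrent game with rational data and rewards in $[0,1]$, and $k$ in unary, one can compute in deterministic polynomial time a stationary strategy that is $2^{-k}$-optimal from every state:
\begin{enumerate}
\item[(a)] for either player, under the normalized discounted payoff with $1-\gamma=2^{-M}$, where $M\ge1$ is given in binary;
\item[(b)] for the reaching player, under a reachability objective.
\end{enumerate}
The strategy is represented by sparse integer weights proportional to its probabilities.
\end{corollary}

The proof, in Appendix~\ref{app:games}, implements the local step on sparse numbers.

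\section{Conclusion}

For $s$-rectangular RMDPs of fixed size and at fixed accuracy, $\Theta(\log\log H)$ worst-case policy evaluations are necessary and sufficient. With access to Bellman updates, a policy of the same quality can be computed in time polynomial in $\log\log H$ and the other parameters. Two questions remain open. Our upper and lower bounds differ by a factor of order $SA$ in the coefficient of $\log\log H$. We also do not know whether an outer loop that sees only inner solves can attain a bound like that of Theorem~\ref{thm:upper} while running in polynomial time.

\appendix
\section{Deferred Proofs for Section~\ref{sec:time}}\label{app:games}

Sparse integers can be added, multiplied and compared in polynomial time \citep[Section~2]{asadi}. For a matrix $\bm W$, let $\val\bm W=\max_{\bm z}\min_j(\bm z^\top\bm W)_j$, where $\bm z$ ranges over distributions on the rows. We use two further results of \citet{asadi}.
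\begin{itemize}
\item[(F1)] (Their Lemma~5.1.) Given a matrix $\bm W$ of sparse integers and $\nu=2^{-k}$ with $k$ in unary, a polynomial-time test accepts if $\val(\bm W-\nu|\bm W|)\ge1$ and rejects if $\val(\bm W+\nu|\bm W|)\le-1$.
\item[(F2)] (Their Lemma~2.1.) Given a concurrent game and $k$ in unary, one can compute in polynomial time an integer $M$, in binary, such that the normalized discounted values for $1-\gamma=2^{-M}$ are within $2^{-k}$ of the limit-average values.
\end{itemize}
The test (F1) returns only a sign. The next lemma uses it to find a mixed action.

\begin{lemma}\label{lem:localbit}
Given a matrix $\bm G$ of sparse integers with $A$ rows, and $\sigma=2^{-k}\le1/2$ with $k$ in unary, one can compute in polynomial time a nonzero vector $\bm y\ge\bm0$ of sparse integers with the following property. If some $\bm\xi\in\Delta^A$ has $\bm\xi^\top(\bm G+\sigma|\bm G|)\le-\bm e^\top$, then $\bm y^\top\bm G\le\bm0$.
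\end{lemma}
\begin{proof}
Assume that such a $\bm\xi$ exists. The running time below does not depend on this assumption. Let $\bar{\bm G}=|\bm G|+\bm e\bm e^\top$. Call a nonnegative integer matrix $\bm Y$ with nonzero rows \emph{$t$-feasible} if the cone generated by its rows contains a nonzero $\bm y$ with $\bm y^\top(\bm G+t\bar{\bm G})\le\bm0$. The identity matrix is $\sigma$-feasible. We merge its rows one by one, lowering $t$ by multiples of a small power of two $\tau$.

\emph{A feasibility test.} For $t\in[2\tau,1/2]$ a multiple of $\tau$, apply (F1) with $\nu=\tau/4$ to the integer matrix
\[
\bm W=-(2/\tau)\,\bm Y\big(\bm G+(t-\tau)\bar{\bm G}\big).
\]
We have $\nu|\bm W|\le\bm Y\bar{\bm G}$, and all entries of $\bm Y\bar{\bm G}$ are at least $1$. If $\bm Y$ is $t$-feasible, some distribution $\bm z$ has $\bm z^\top\bm W\ge2\bm z^\top\bm Y\bar{\bm G}$, so the test accepts. If $\bm Y$ is not $(t-2\tau)$-feasible, then for every $\bm z$ some column has $\bm z^\top\bm W<-2\bm z^\top\bm Y\bar{\bm G}$, so the test rejects.

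\emph{Merging two rows.} Suppose that the matrix with rows $\bm y,\bm e_a,\dots,\bm e_A$ is $t$-feasible. Let $R$ be the least power of two that is at least $\|\bm y\|_1\max_{ij}\bar G_{ij}/\tau$. Then
\begin{equation}\label{eq:R}
\bm e_a^\top\bar{\bm G}\le\tau R\,\bm y^\top\bar{\bm G},\qquad\bm y^\top\bar{\bm G}\le\tau R\,\bm e_a^\top\bar{\bm G}.
\end{equation}
Let $0=f_0<\dots<f_m=R^2$ be the integers in $[0,R^2]$ with at most $\log_2(2/\tau)$ significant bits, so that $f_{i+1}\le(1+\tau)f_i+1$. Put $\bm y^i=R\bm y+f_i\bm e_a$ for $i\le m$, and $\bm y^{m+1}=\bm e_a$. These rays subdivide, in order, the cone generated by $\bm y$ and $\bm e_a$.

Bisect the index interval $[0,m+1]$. At each step, test the matrix whose first two rows are the endpoints of the left half and whose other rows are $\bm e_{a+1},\dots,\bm e_A$. If the test accepts, keep the left half and lower $t$ by $2\tau$. If it rejects, the left half is not $t$-feasible, so the right half is, and we keep that half. We end with adjacent rays $\bm y^i,\bm y^{i+1}$, and replace them by the single row $\bm y'=\bm y^{\min(i+1,m)}$.

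Let $\bm w$ lie in the cone of the two rays. If $i<m$, then $\bm w=\mu(R\bm y+f\bm e_a)$ with $\mu\ge0$ and $f\in[f_i,f_{i+1}]$, and we put $\bm h=\mu(f_{i+1}-f)\bm e_a$. If $i=m$, then $\bm w=\mu(\bm e_a+f\bm y)$ with $\mu\ge0$ and $f\in[0,1/R]$, and we put $\bm h=\mu(1/R-f)\bm y$. In both cases $\bm h\ge\bm0$, the sum $\bm w+\bm h$ is a multiple of $\bm y'$, and \eqref{eq:R} gives $\bm h^\top\bar{\bm G}\le\tau\bm w^\top\bar{\bm G}$. Since $\bm G+t\bar{\bm G}\le2\bar{\bm G}$, it follows that
\[
(\bm w+\bm h)^\top\big(\bm G+(t-2\tau)\bar{\bm G}\big)\le\bm w^\top(\bm G+t\bar{\bm G}).
\]
The merged matrix is therefore $(t-2\tau)$-feasible.

\emph{Size and total loss.} Each merge gives $\|\bm y'\|_1\le2R^2$. Hence $\log R\le2^{O(A)}\log(\max_{ij}\bar G_{ij}/\tau)$ throughout, and all exponents have polynomial length. Each entry of the merged row has $O(\log(1/\tau))$ significant bits. Each merge uses $O(A+\log(1/\tau)+\log\log\max_{ij}\bar G_{ij})$ tests. We can therefore choose $\log(1/\tau)$ polynomial in the input length so that the total decrease of $t$ is at most $\sigma/2$. The last remaining row then satisfies $\bm y^\top\bm G\le\bm0$.
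\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
For (a), take the costs to be the rewards for the minimizer, and one minus the rewards for the maximizer. Against a stationary strategy the opponent faces an ordinary MDP, so $\bm v^{\bm\pi}$ is the cost that $\bm\pi$ guarantees against all opposing strategies. Run the algorithm of Theorem~\ref{thm:time} with $\epsilon=2^{-k-1}$, keeping all numbers in sparse form.

At a query, collect the residuals for the opponent's actions as the columns of a matrix. Multiply it by a common denominator of the data and by a power of two whose exponent has polynomial length. This gives a matrix $\bm G$ of sparse integers in which the margin $\kappa/2$ has become at least $1$. For the full menu, apply Lemma~\ref{lem:localbit} with $\sigma=\delta/4$, and return $\bm y/\bm e^\top\bm y$ if $\bm y^\top\bm G\le\bm0$. For a singleton menu, check this inequality directly. These are valid local steps, and all other comparisons involve sparse numbers of polynomial length. Since $\log_2\log_2H=\log_2M$, the total time is polynomial. The normalized error is at most $2\epsilon=2^{-k}$.

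For (b), make the targets absorbing with reward $1$, and set all other rewards to $0$. The limit-average payoff is then the indicator of reaching a target, and it dominates the normalized discounted payoff on every play. Choose $M$ by (F2) and apply (a), both with $k+1$ in place of $k$. The resulting strategy reaches a target with probability at least the value minus $2^{-k}$.
\end{proof}

\end{document}
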